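# A Short Proof of Myung's Facet Theorem for the Steiner Problem in a Directed Graph

Claude

*Autonomous unpublished manuscript*

ABSTRACT: *Myung showed that β-maximal adjacency matrices give facets with 0-1 coefficients for the Steiner problem in a directed graph, provided that every Steiner cut has at least two arcs and two path conditions hold. We give a short self-contained proof under the same hypotheses. It rests on one construction, an arc set that reaches all demand nodes but one, and needs no lifting and no auxiliary polytope.*

Key words: directed Steiner problem, set covering, valid inequalities, facets.

## 1. Introduction

An instance of the Steiner Problem in a Directed Graph (SPDG) consists of a directed graph with nonnegative arc costs, a root, and a set of demand nodes. One seeks a cheapest set of arcs through which the root reaches every demand node. Aneja [1] introduced the set covering approach to Steiner problems, and Goemans and Myung [8] compare the principal formulations. Facets have been studied by Chopra and Rao [3,4] and Goemans [7], mainly for undirected graphs, and by Fischetti [6] for directed graphs.

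Myung [9] associated a 0-1 matrix with a set of arcs and obtained a valid inequality whose right hand side is the covering number of the matrix. His main result [9, Theorem 9] gives conditions under which this inequality defines a facet. His proof, the only earlier one we know, starts from Sassano's critical graph theorem [10]. It carries the inequality through three auxiliary set covering polytopes, applies Sassano's lifting theorem to two classes of arcs, and computes the last lifting coefficients in four cases. It also relies on a list of structural properties of the matrices, due to Cho, Padberg and Rao [2].

We prove the theorem directly from the definitions. We construct arc sets that miss exactly one demand node and compare different ways of completing them. This shows that an equation satisfied by the face has constant coefficients on each of a family of Steiner cuts. These cuts contain the entire support of the inequality, so no coefficient is left to lift. The same arc sets give the zero coefficients in the part of the graph described by the matrix, which makes the structure theory of [2] unnecessary.

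Several ingredients are borrowed. Comparing two solutions that differ by one exchange is the standard argument behind the critical edge theorems of Chvátal [5] and Sassano [10]. Covers that miss one row come from [2]. The cuts, the solutions built from covers, and the argument of Claim 3 come from [9]. Our contribution is the direct route through Lemma 2 and Claims 1 and 2.

Section 2 fixes the notation. Section 3 defines the inequalities and proves their validity. Section 4 states and proves the facet theorem.

## 2. Notation and Problem Formulation

Let $G=(V,E)$ be a directed graph whose nodes are partitioned into the root $r$, the set $I$ of *demand nodes*, and the set $J$ of *Steiner nodes*. For $U\subseteq V$, let $\delta^-(U)$ be the set of arcs entering $U$ from outside, and let $E(U)$ be the set of arcs with both ends in $U$. If $U$ meets $I$ and $r\notin U$, then $\delta^-(U)$ is a *Steiner cut*.

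Paths are directed and simple. A *$W$-path* is a path with no intermediate node in $W$. We say that $u$ *reaches* $v$ in $X\subseteq E$ if $X$ contains a path from $u$ to $v$, possibly of length zero. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$.

A set $X\subseteq E$ is *feasible* if $r$ reaches every demand node in $X$, or equivalently if $X$ meets every Steiner cut. With $A$ the incidence matrix of Steiner cuts against arcs, the polytope of the SPDG is

$$F(A)=\operatorname{conv}\{x\in\{0,1\}^E \mid Ax\ge 1\}.$$

As in [9], **we assume throughout that every Steiner cut has at least two arcs.** Then $E$ and all the sets $E-e$ are feasible, so $F(A)$ is full dimensional. A facet is *trivial* if it is defined by $x_e\ge0$, by $x_e\le1$, or by a row of $Ax\ge1$.

In a 0-1 matrix $S=(s_{ij})$ with no zero row, column $j$ *covers* row $i$ if $s_{ij}=1$. A *cover* is a set of columns that together cover all rows, and $\beta(S)$ is the minimum size of a cover. The *bipartite incidence graph* of $S$ joins each column to the rows it covers.

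## 3. Valid Inequalities with 0-1 Coefficients

Following Procedure $S$ of [9], a set $E'\subseteq E$ *produces* the matrix $S$ defined as follows.

- The rows are indexed by the set $I^S$ of demand nodes that $r$ does not reach in $E'$.
- The columns are indexed by the set $J^S$ of Steiner nodes that reach some node of $I^S$ in $E'$.
- $s_{ij}=1$ if and only if $j$ reaches $i$ in $E'$.

There is no zero column. As in [9], we consider only sets $E'$ for which $S$ is nonempty and has no zero row. Put $V^S=I^S\cup J^S$ and $\beta=\beta(S)$. For $i\in I^S$ and $j\in J^S$, define

$$J_i=\{k\in J^S\mid s_{ik}=1\},\qquad I_j=\{k\in I^S\mid s_{kj}=1\},\qquad I_i=\{i\},\qquad J_j=\{j\}.$$

For every $v\in V^S$, the sets $J_v$ and $I_v$ are thus nonempty. In $E'$, each node of $J_v$ reaches $v$, and $v$ reaches each node of $I_v$.

Call the arcs of $E'$ *free* and the others *paid*. The inequality to be studied is

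$$\sum_{e\in E\setminus E'}x_e\ \ge\ \beta. \tag{1}$$

**Lemma 1** (Myung [9, Theorem 6]) *Every feasible set has at least $\beta$ paid arcs. Hence (1) is valid for $F(A)$.*

**Proof.** Let $X$ be feasible. For each paid arc of $X$ whose head $v$ lies in $V^S$, select one column of $J_v$. We show that the selected columns form a cover. For $i\in I^S$, a path from $r$ to $i$ in $X$ must contain a paid arc. The head $v$ of the last one reaches $i$ in $E'$. So $r$ does not reach $v$ in $E'$, and these two facts put $v$ in $V^S$. The column selected for this arc reaches $v$, and hence $i$, in $E'$. $\square$

A feasible set with exactly $\beta$ paid arcs is called *tight*. By Lemma 1, a feasible set with at most $\beta$ paid arcs is tight.

Let $E^S$ consist of

- (E1) all arcs whose head lies outside $V^S$; and
- (E2) all arcs $(u,v)\in E(V^S)$ such that $s_{ij}=1$ for every $i\in I_v$ and $j\in J_u$.

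This is the set $E^S$ of [9], where (E2) is written as four clauses according to whether $u$ and $v$ are demand or Steiner nodes. Note that no arc of $E^S$ enters $V^S$.

## 4. Nontrivial Facets with 0-1 Coefficients

The matrix $S$ is a *β-maximal adjacency matrix* if

- (a) its bipartite incidence graph is connected;
- (b) every row contains a zero; and
- (c) replacing any one zero by a one lowers the minimum size of a cover.

**Theorem 1** (Myung [9, Theorem 9]) *Let every Steiner cut of $G$ have at least two arcs, and let $E'\subseteq E$ produce $S$. Assume that*

- *(i) $E'=E^S$;*
- *(ii) $S$ is a β-maximal adjacency matrix;*
- *(iii) for every $j\in J$, there is a $V^S$-path from $r$ to $j$ in $G$; and*
- *(iv) for every $e\in E(V\setminus V^S)$, there is a minimum cover $J_e$ of $S$ such that $E-e$ contains a $V^S$-path from $r$ to each node of $J_e$ and a $(J^S\setminus J_e)$-path from $r$ to each node of $I\setminus I^S$.*

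*Then (1) defines a nontrivial facet of $F(A)$.*

Assume (i)–(iii) from now on. In $E'$, the root reaches every node outside $V^S$. For demand nodes this is the definition of $I^S$, and for Steiner nodes the path in (iii) is free by (E1).

For $j\in J^S$, let $f_j$ be the last arc of a $V^S$-path from $r$ to $j$. Its tail lies outside $V^S$, so $r$ reaches $j$ in $E'+f_j$. For $i\in I^S$, put

$$U_i=J_i\cup\{i\}.$$

Every node of $U_i$ reaches $i$ in $E'$.

**Lemma 2** *For every $i\in I^S$ and $u\in V\setminus U_i$, there is a set $X(i,u)\supseteq E'$ with at most $\beta-1$ paid arcs in which $r$ reaches $u$ and every demand node other than $i$, but no node of $U_i$. Moreover, $\beta\ge2$.*

**Proof.** Choose a column $j$ with $s_{ij}=0$, taking $j=u$ if $u\in J^S$ and using (b) otherwise. By (c), changing $s_{ij}$ to one creates a cover $C$ with $|C|\le\beta-1$. Since $C$ is not a cover of $S$, it contains $j$, and so $\beta\ge2$. In $S$ it covers every row other than $i$. Put

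$$X(i,u)=E'\cup\{f_k\mid k\in C\}.$$

In this set $r$ reaches all of $V\setminus V^S$, $C$ and $I^S\setminus\{i\}$, and $u$ lies in one of these three sets. If $r$ reached a node of $U_i$, it would also reach $i$, contrary to Lemma 1. $\square$

**Proof of Theorem 1.** Lemma 2 gives the following supply of tight sets.

> $(*)$ If $g\in\delta^-(U_i)$ has its tail at $u$ or outside $V^S$, then $g\notin X(i,u)$ and $X(i,u)+g$ is tight.

In particular, tight sets exist: take $u=r$ and $g=f_j$ with $j\in J_i$. Let $\alpha x=\alpha_0$ be any equation satisfied by the incidence vectors of all tight sets. We show that it is a multiple of the equality form of (1).

**Claim 1** *All paid arcs have the same coefficient in $\alpha$.*

**Proof.** Let $e=(u,v)\in\delta^-(U_i)$ and $j\in J_i$. By $(*)$, both $X(i,u)+e$ and $X(i,u)+f_j$ are tight, so $\alpha_e=\alpha_{f_j}$. Thus $\alpha$ is constant on each cut $\delta^-(U_i)$. If two rows are covered by a common column $j$, their cuts share the arc $f_j$. By (a), the constant is the same for all rows.

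It remains to see that every paid arc $(u,v)$ lies in one of these cuts. By (E1), $v\in V^S$. If the arc enters no $U_i$, then $u\in U_i$ for all $i\in I_v$. So $u\in V^S$, and in $E'$ every $j\in J_u$ reaches every $i\in I_v$ by way of $u$. Then $(u,v)$ is free by (E2), a contradiction.

For a free arc $e$, it suffices to find a tight set $Y$ avoiding $e$. Then $Y+e$ is also tight, which gives $\alpha_e=0$.

**Claim 2** *Every free arc $e$ with head in $V^S$ is avoided by a tight set.*

**Proof.** Choose $i$ such that $U_i$ contains the head of $e$. The Steiner cut $\delta^-(\{i\})$ contains an arc $h=(p,i)$ other than $e$. If $p\notin U_i$, put $g=h$. Otherwise $p\in J_i$, so $h$ is free by (E2), and we put $g=f_p$.

Let $u$ be the tail of $g$. By $(*)$, $X(i,u)+g$ is tight and $g\ne e$. No path from $r$ in $X(i,u)$ uses $e$, because none enters $U_i$. So after $e$ is deleted from $X(i,u)+g$, the root still reaches $u$ and every demand node other than $i$. From $u$ it reaches $i$, along $h$ or along $f_p$ followed by $h$.

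**Claim 3** *Every arc $e$ with head outside $V^S$ is avoided by a tight set.*

**Proof.** If the tail of $e$ is also outside $V^S$, take a cover $J_e$ and paths as in (iv). If the tail is in $V^S$, such paths exist for any minimum cover $J_e$: use the $V^S$-paths from (iii) to $J_e$, and paths in $E'$ from $r$ to $I\setminus I^S$. These have no arc with tail in $V^S$, so they avoid $e$.

Let $Y$ consist of $E'-e$ and the last arcs of the $\beta$ paths to $J_e$. We check that $Y$ is feasible, and therefore tight. The earlier arcs of those paths are free by (E1), so $r$ reaches all of $J_e$ in $Y$. A path in $E'$ that ends in $I^S$ lies within $V^S$ and so avoids $e$. As $J_e$ is a cover, $r$ reaches all of $I^S$ in $Y$.

Finally, on the chosen path to a node of $I\setminus I^S$, let $w$ be the last node in $V^S\cup\{r\}$. Then $w\in\{r\}\cup J_e\cup I^S$, so $r$ reaches $w$ in $Y$. The rest of the path lies in $E'-e$ by (E1).

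By the three claims, $\alpha$ equals a constant $\lambda$ on paid arcs and zero on free arcs. Evaluating at a tight set gives $\alpha_0=\lambda\beta$. Hence the face defined by (1) has dimension $|E|-1$ and is a facet.

Since $F(A)$ is full dimensional, the inequality defining a facet is unique up to a positive factor. As (1) has 0-1 coefficients and $\beta\ge2$, it is not a positive multiple of a bound or of a row of $Ax\ge1$. The facet is therefore nontrivial. $\square$

Condition (iv) was used only in Claim 3, and the proof shows exactly what can replace it.

**Corollary 1** *Under the hypotheses of Theorem 1 other than (iv), inequality (1) defines a facet of $F(A)$ if and only if every arc of $E(V\setminus V^S)$ is avoided by some tight set.*

**Proof.** This condition is all that was derived from (iv), so it is sufficient. If it fails for an arc $e$, then the face also satisfies $x_e=1$. Since $e$ is free, this equation is independent of the equality form of (1), and the face is not a facet. $\square$
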